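# The Price of Not Clipping: Sample Lower Bounds for DP-SGD on Networks with a Narrow Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipless DP-SGD (Béthune et al., 2024) replaces per-sample gradient clipping by a gradient bound that holds on every input. We show that better architectures, losses and bounds cannot always make up the difference. Our lower bounds cover every Gaussian-noise gradient method with such a bound in which each patch of the input sends at most $B$ bits to the rest of the network.

For a two-patch task in dimension $p$, we determine, up to a logarithmic factor, how many examples are needed to reach half the optimal mean certified radius. At constant privacy budget and margin $p^{-1/2}$, clipping needs $\Theta(\sqrt p)$ examples, while these methods need $\Omega(p/(E\sqrt B))$ with $E$ epochs. When $E\sqrt B$ is small, the existing Clipless DP-SGD is optimal among them.

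For $m$ independent Gaussian patches and a single epoch, we prove a separation in ordinary accuracy. With polylogarithmic $B$, constant budget and $m\le p^2$, the loss is a factor $\sqrt m$ up to logarithms.

## 1 Introduction

Private gradient methods add noise in proportion to the largest possible gradient of one example. DP-SGD (Abadi et al., 2016) controls this quantity by clipping each per-sample gradient, which takes time and memory and introduces bias. Béthune et al. (2024) control it by design, with Lipschitz layers and a procedure called Backpropagation for Bounds. They expect better layers and finer bounds to improve the signal-to-noise ratio. We ask how far such improvements can go.

**Differentially private SGD.** Once gradients are divided by their sensitivity, both algorithms take the following form.

**Definition 1 (Noisy gradient method).** The method has $n$ i.i.d. examples $(x^i,y^i)$, with $y^i\in\{\pm1\}$. At step $t\le T$ it chooses a vector-valued query $G_t$, as a function of a random seed and of earlier answers. It receives
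$$Y_t=\sum_{i\in\mathcal B_t}G_t(x^i,y^i)+\sigma Z_t,$$
where the $Z_t$ are independent standard Gaussian vectors. Its output is any function of the seed and of $Y=(Y_1,\dots,Y_T)$. The batches are index sets independent of the data and noise, with $\mathbb E|\mathcal B_t|=b\ge1$ and $\operatorname{Var}|\mathcal B_t|\le b$. The *number of epochs* and the *budget* are
$$E=\frac{Tb}{n},\qquad \mu=\frac{b\sqrt T}{n\sigma}.$$

This covers full batches, shuffling and Poisson sampling. Suppose the queries have norm at most one. With full batches, $\mu$ is the Gaussian differential privacy parameter. With Poisson sampling, the Rényi accountant reports
$$T\ln\big(1+(b/n)^2(e^{1/\sigma^2}-1)\big)\tag{1}$$
at order two (Mironov et al., 2019). This is at least $\mu^2$, and at most $(e-1)\mu^2$ when $\sigma\ge1$.

**Training without clipping.** Several methods obtain a sensitivity bound without forming per-sample gradients. Béthune et al. (2024) constrain the weights and may clip the gradient of the loss with respect to the logits. Barczewski and Ramon (2023) clip the weights. Stevens et al. (2022) clip activations and backpropagated vectors. These works prove upper bounds on sensitivity.

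Lower bounds for all private algorithms (Bassily et al., 2014) apply with or without clipping, so they cannot separate the two. Chen et al. (2020) and Koloskova et al. (2023) show that clipping can hurt. Das et al. (2023) show that, for a given loss, clipping below the worst-case Lipschitz constant can improve the guarantees. That leaves open whether another model or a sharper bound would do equally well. We know of no earlier lower bound that allows the model, the loss and the sensitivity analysis all to change.

**An obstruction from communication.** The gradient of a shared weight is a sum of contributions from different patches. Clipping benefits when these contributions cancel. A bound valid on every input benefits only if the network verifies the cancellation, and verification requires communication between patches. When communication is scarce, each side's contribution is bounded separately. Training can then be simulated by two parties who each add their own noise, a setting whose limits were studied by McGregor et al. (2010).

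**Contributions.**

1. We give a **model of clipless training that does not depend on how the sensitivity is bounded** (Section 2). Its architectural parameter is the number $B$ of bits that each patch sends across a cut.
2. For two patches and any number of epochs, we determine the **sample complexity of certified classification up to a logarithmic factor** (Sections 3.1 and 4). It can be nearly the square of the sample complexity with clipping.
3. For $m$ Gaussian patches and one epoch, we show that **the privacy cost is at least that of about $B+\ln m$ patches**, unless there are $\Omega(p^2/B)$ examples (Section 3.2). Clipping benefits from all $m$ patches.

## 2 Clipless training with $B$-bit cuts

An input consists of patches $x=(x_1,\dots,x_m)\in\mathcal X^m$, with $\mathcal X\subseteq\mathbb R^p$. Throughout, $p\ge4$ and $B\ge1$, norms are Euclidean, all maps are measurable, and $C$ denotes an absolute constant.

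**Requirement 1 (Bound on every input).** Every query satisfies $\|G(x,y)\|\le1$ on $\mathcal X^m\times\{\pm1\}$.

**Requirement 2 (Narrow cut).** Every query is computed by a deterministic protocol in which party $j$ sees $(x_j,y)$. The parties write bits on a public board. The board and $y$ determine who writes next and when to stop. Each party writes at most $B$ bits, and for the final board $\pi=\pi(x,y)$,
$$G(x,y)=\sum_{j=1}^m G_j(x_j,y,\pi).\tag{2}$$

A **$B$-bit method** is a noisy gradient method that meets both requirements. The number of parameters and the local computation are unrestricted. The vectors $G_j$ are added for free. DP-SGD with clipping meets Requirement 1, but need not meet Requirement 2 with small $B$.

### 2.1 Backpropagation as a protocol

Assign each operation of the forward and backward passes to one party. All parties know the weights. A value that passes between parties is written on the board at machine precision. The gradient of a weight is a sum over its uses, and each use belongs to one party. This gives (2).

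Dividing by the sensitivity gives Requirement 1, provided the bound holds for the gradient as computed. The privacy of an implementation needs this in any case. For per-layer noise on $D$ layers with sensitivities $\Delta_d$, divide layer $d$ by $\sqrt D\Delta_d$ and the noise multiplier by $\sqrt D$.

**Convolutional networks.** Cut a square image into two halves of $p$ pixels. A convolution exchanges only a strip along the cut. The first dense layer exchanges one partial sum and one backpropagated value per unit. Input clipping, centering and loss gradient clipping exchange a few norms or means. With bounded depth, channel count and window size, and dense layers of width $O(\sqrt p)$, only $O(\sqrt p)$ numbers cross the cut.

**Patch networks.** Suppose an arbitrary shared subnetwork maps each patch to $c$ numbers, which feed an arbitrary head. Each party then writes $c$ numbers, since the head and its backward pass are functions of the board and the label.

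The following consequence of the two requirements drives both lower bounds.

**Lemma 1 (Each contribution is bounded).** Fix $y$. The inputs consistent with a given board form a product $R_1\times\dots\times R_m$. If the board is final and this product is nonempty, the diameters $d_j$ of the sets $G_j(R_j,y,\pi)$ satisfy $\sum_j d_j^2\le4$.

*Proof.* Each bit restricts only the input of its writer. This is the rectangle property (Yao, 1979). Take $a_j,a'_j\in R_j$ and signs $s_j$. The vector $\sum_j s_j\big(G_j(a_j)-G_j(a'_j)\big)$ is a difference of two values of $G$ on the product, so its norm is at most $2$. Average its squared norm over the signs, and take the supremum over the $a_j,a_j'$. ∎

## 3 Signal-to-noise lower bounds

### 3.1 Two patches and any number of epochs

Let $m=2$, let $\mathcal X$ be the ball of radius $2$, and let $0<\gamma\le1$. Write $\mathcal P_\gamma$ for the family of laws of
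$$x=(w-yv,\ w+yv).$$
Here $v$ is a fixed vector of norm $\gamma$, the label $y$ is uniform, and $w$ is independent of $y$ with an arbitrary law on the unit ball.

For a 1-Lipschitz classifier $f$, the quantity $yf(x)$ is the signed certified radius. Its mean is minus the Kantorovich–Rubinstein (KR) loss used by Béthune et al. (2024). We normalize it as
$$\rho(f)=\frac{\mathbb E[yf(x)]}{\sqrt2\,\gamma}\le1 .$$
The value $1$ is attained at $\theta=v/\gamma$ by a single shared filter,
$$f_\theta(x)=\big(\langle\theta,x_2\rangle-\langle\theta,x_1\rangle\big)/\sqrt2.\tag{3}$$

**Theorem 1 (Certified radius of $B$-bit methods).** For every $B$-bit method that outputs a 1-Lipschitz function $f$, there is a law in $\mathcal P_\gamma$ on which
$$\mathbb E\rho(f)\le10\sqrt{\frac{\gamma n\mu}{\sqrt p}+\frac{nE}{p}\Big(\frac{\sqrt B}{\sigma}+\frac1{\sigma^2}\Big)}.$$
Under Requirement 1 alone, there is a law in $\mathcal P_\gamma$ on which $\mathbb E\rho(f)\le 2n\mu/\sqrt p$.

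Now fix $0<\mu\le1$ and $E\ge1$. Consider methods with 1-Lipschitz output, $\sigma\ge1$, budget at most $\mu$ and at most $E$ epochs. Let $n_B$ be the least $n$ for which some $B$-bit method achieves $\mathbb E\rho\ge1/2$ on all of $\mathcal P_\gamma$. Define $n_{\rm clip}$ in the same way under Requirement 1 alone.

**Theorem 2 (Sample complexity).** We have $n_{\rm clip}=\Theta(\sqrt p/\mu)$, attained by DP-SGD with clipping on (3). Let
$$N=\frac{\sqrt p}{\mu}+\min\Big\{\frac{\sqrt p}{\gamma\mu},\ \frac{p}{E\sqrt B}\Big\},\qquad \beta=\big\lceil\log_2(16\sqrt p/\gamma)\big\rceil .$$
Then $n_B\ge N/C$. If $B\ge\beta$, then also $n_B\le C\sqrt\beta\,N$.

The proofs are in Appendix B. There are three regimes.

**1. If $E\sqrt B\le\gamma\mu\sqrt p$,** every $B$-bit method needs $\Omega(1/\gamma)$ times more data than clipping. Unmodified Clipless DP-SGD attains this (Proposition 1). No change of architecture, loss or bound within the class gains more than a constant factor.

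**2. If $\gamma\mu\sqrt p<E\sqrt B<\mu\sqrt p$,** the loss is a factor $\mu\sqrt p/(E\sqrt B)$, up to $\sqrt\beta$ when $B\ge\beta$. Data can be traded for epochs or for a wider cut.

**3. If $E\sqrt B\ge\mu\sqrt p$ and $B\ge\beta$,** the gap is at most $C\sqrt\beta$.

For example, take $\mu=1$, $\gamma=p^{-1/2}$ and polylogarithmic $E$. Clipping needs $\Theta(\sqrt p)$ examples. Methods with polylogarithmic $B$ need $\tilde\Omega(p)$. The convolutional networks of Section 2.1, at logarithmic precision, need $\tilde\Omega(p^{3/4})$.

**Remark 1 (Small noise multipliers).** If (1) is at most $1$, then $\sigma^{-2}\le\ln(1+2n^2)$. Under this accountant, Theorem 1 therefore gives the same lower bound without the condition $\sigma\ge1$, up to a factor $O(\log n)$.

### 3.2 Many patches and one epoch

In the previous task, cancellation is built into the data. It also arises from independent noise. Let $\mathcal X=\mathbb R^p$, so that any input clipping is part of the query. Let $y$ be uniform and, given $y$, let
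$$x_1,\dots,x_m\ \overset{\text{i.i.d.}}{\sim}\ \mathcal N(yv,I_p),\qquad\|v\|=2/\sqrt m .\tag{4}$$
The Bayes accuracy is $\Phi(2)\approx0.977$.

**Theorem 3 (Accuracy of one-epoch $B$-bit methods).** Consider a $B$-bit method with $\sigma\ge1$ and pairwise disjoint batches, which outputs an arbitrary classifier. For some $v$, its expected accuracy on (4) is at most
$$\frac12+\frac Cp\sqrt{nB+\frac{n^2\mu^2(B+\ln m)}{m}}.$$
In particular, expected accuracy $0.9$ for all $v$ requires
$$n\ge\frac1C\min\Big\{\frac{p^2}{B},\ \frac p\mu\sqrt{\frac{m}{B+\ln m}}\Big\}.$$

The proof is in Appendix C. For $\mu\le1$, clipping needs only $O(p/\mu)$ examples (Proposition 2). Its gain of $\sqrt m$ comes from clipping a concentrated average, as in user-level privacy (Levy et al., 2021). With $o(p^2/B)$ examples, a one-epoch $B$-bit method recovers at most a factor $O(\sqrt{B+\ln m})$ of that gain.

## 4 Matching algorithms

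Write $\operatorname{clip}_r$ for projection onto the ball of radius $r$. Let $0<\mu\le1$ and $E\ge1$. All methods below have $\sigma\ge1$, budget at most $\mu$ and at most $E$ epochs. The proofs are in Appendix D.

**Proposition 1 (Two patches).** Each of the following achieves $\mathbb E\rho\ge1/2$ on $\mathcal P_\gamma$.

- (a) One full-batch step of clipped DP-SGD on (3) with the KR loss, if $n\ge2\sqrt p/\mu$.
- (b) One full-batch step of Clipless DP-SGD on (3) with the KR loss, if $n\ge4\sqrt p/(\gamma\mu)$. This query needs no communication.
- (c) A $B$-bit method, if $B\ge\beta$ and $n\ge\max\{92\sqrt p/\mu,\ 130p/(E\sqrt c)\}$, where $c=\min\{p,\lfloor B/\beta\rfloor\}$.

Method (c) sends $c$ random coordinates across the cut at each step. It clips their difference as an activation and trains a linear readout on top.

**Proposition 2 (Many patches).** On (4), one full-batch step reaches expected accuracy $0.9$ with per-sample clipping if $n\ge30p/\mu$. A query that meets Requirement 1 with no communication does so if $n\ge30p\sqrt m/\mu$.

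**Remark 2 (Random sensitivity).** Bu et al. (2021) and Ullah et al. (2026) estimate per-sample gradient norms from a few random projections. A directional derivative is a sum over patches, so it needs little communication. These methods escape our bounds because their sensitivity is a random variable, and Requirement 1 fails. The distinction is the one between deterministic and randomized equality testing.

## 5 Limitations and future work

The results concern the stated tasks and are asymptotic. They make no numerical prediction for current benchmarks. They assume independent Gaussian noise, one query shared by all examples of a batch, and finite precision across the cut.

Some restriction on the cut is unavoidable, because an unrestricted network can compute and clip its own gradient. On our tasks it would form all of $x_2-x_1$, or $\sum_jx_j$, and clip that activation. Likewise, the separation needs many more shared weights than bits across the cut, since otherwise clipping itself needs little communication.

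Theorem 2 measures the mean certified radius, and its bounds match only at a constant fraction of the optimum. Theorem 3 measures accuracy, but covers one epoch and leaves a factor $\sqrt{B+\ln m}$ in the privacy term. We have not proved an accuracy separation for many epochs.

## A Background

Information is measured in nats. We use the following standard facts. For the concentration and log-Sobolev inequalities, see Bakry et al. (2014, Chapter 5).

**(F1)** For every law $Q$, $\ \mathbb E\,\mathrm{KL}(P_{\Pi|X}\|Q)=I(X;\Pi)+\mathrm{KL}(P_\Pi\|Q)\ge I(X;\Pi)$.

**(F2)** (Donsker–Varadhan.) $\int F\,d\nu'\le\mathrm{KL}(\nu'\|\nu)+\ln\int e^F d\nu$.

**(F3)** Let $F$ be $\ell$-Lipschitz. Concentration and (F2) give $\int F\,d\nu'\le\int F\,d\nu+\ell\tau\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$. Here $\tau=1$ if $\nu$ is the standard Gaussian measure $\Gamma$, and $\tau=\sqrt{2/p}$ if $\nu$ is uniform on the unit sphere of $\mathbb R^p$, $p\ge4$.

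**(F4)** On that sphere, $\operatorname{Ent}_\nu(\phi)\le\frac1p\int\|\nabla\phi\|^2/\phi\,d\nu$ for smooth $\phi>0$.

Suppose $u$ is uniform on the sphere and $F_Y$ is an odd 1-Lipschitz function determined by $Y$. Applying (F3) to the posterior of $u$, and then Jensen's inequality, gives
$$\mathbb EF_Y(u)\le2\sqrt{I(u;Y)/p}.\tag{5}$$

The next lemma adapts an inequality of Hadar et al. (2019) to reference laws with different marginals.

**Lemma 2 (Comparison with independent inputs).** Let $(U,V)\sim P$, and let $\Pi$ have conditional density $\alpha_1(\pi,U)\alpha_2(\pi,V)$. Let $Q_\Pi$ be the law of $\Pi$ when instead $(U,V)\sim Q_1\otimes Q_2$. Then
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le I_P(U,V;\Pi)+\mathrm{KL}(P_U\|Q_1)+\mathrm{KL}(P_V\|Q_2).$$

*Proof.* Assume the right side is finite. Put $\bar\alpha_i(\pi)=\int\alpha_i(\pi,\cdot)\,dQ_i$, so that $Q_\Pi$ has density $\bar\alpha_1\bar\alpha_2$. Applying (F2) given $\Pi$, and then (F1),
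$$\mathbb E_P\ln\frac{\alpha_1(\Pi,U)}{\bar\alpha_1(\Pi)}\le\mathbb E_P\,\mathrm{KL}(P_{U|\Pi}\|Q_1)=I(U;\Pi)+\mathrm{KL}(P_U\|Q_1).$$
Add the same inequality for $V$. By (F1), the left sides sum to $I(U,V;\Pi)+\mathrm{KL}(P_\Pi\|Q_\Pi)$. Finally, $I(U;\Pi)+I(V;\Pi)\le2I(U,V;\Pi)$. ∎

## B Proofs for two patches

### B.1 Proof of Theorem 1

**The prior.** Let $v=\gamma u$ with $u$ uniform on the sphere. Independently, let $W=(w_1,\dots,w_k)$ be i.i.d. from $\mathcal N(0,I/(2p))$ conditioned on the unit ball. That ball has probability at least $1/2$, by Markov's inequality. The integer $k$ is chosen below.

The data law draws $w$ uniformly from the list $W$. Thus example $i$ has a uniform index $a(i)\le k$ and a uniform label. Let $\Omega$ collect these indices, the labels, the batches and the seed. It is independent of $(v,W)$. It suffices to bound the average of $\mathbb E\rho(f)$ over the prior.

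For fixed $f$ and $W$,
$$\rho(f)=\frac1{2\sqrt2\gamma k}\sum_{a=1}^k\big[f(w_a-v,w_a+v)-f(w_a+v,w_a-v)\big]$$
is odd and 1-Lipschitz in $u$. By (5), applied given $(W,\Omega)$,
$$\mathbb E\rho(f)\le2\sqrt{\mathcal I/p},\qquad \mathcal I:=I(v;Y\mid W,\Omega).\tag{6}$$
Put $J=Tb^2/\sigma^2=n^2\mu^2$. Comparing the answers with pure noise in (F1) gives
$$\mathcal I\le\sum_t\frac{\mathbb E|\mathcal B_t|^2}{2\sigma^2}\le J.\tag{7}$$
This uses only Requirement 1, and proves the second claim of the theorem.

**Step 1: a two-party simulation.** Fix $\Omega$. Alice holds $U=(w_a-v)_{a\le k}$ and Bob holds $V=(w_a+v)_{a\le k}$. An example with index $a$ is $(U_a,V_a)$ if its label is $+1$, and $(V_a,U_a)$ otherwise. The following protocol is defined for all $U,V\in\mathcal X^k$.

At step $t$, they run the protocol of $G_t$ once for each of the $2k$ pairs of an index and a label. This takes at most $4B$ bits per index. For each resulting board, they fix a public point $x^*$ of its product set. Subtracting the values at $x^*$ in (2) gives
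$$G_t(x,y)=G_t(x^*,y)+g'+g''.$$
Alice knows $g'$ and Bob knows $g''$. By Lemma 1, $\|g'\|^2+\|g''\|^2\le4$.

Alice publishes the sum of $g'$ over the batch, plus $\mathcal N(0,\sigma^2I/2)$ noise. Bob independently does the same for $g''$. Adding the two messages and the public terms produces $Y_t$ with the correct conditional law.

Let $\Pi$ be everything published. It determines $Y$. Each message depends on the past and on only one of $U,V$, so the density of $\Pi$ factors as in Lemma 2.

**Step 2: the simulation reveals little about $W$.** This step follows the information-cost argument of McGregor et al. (2010). The $w_a$ are independent given $v$, so
$$K:=I(W;\Pi\mid v)\le\sum_aI(w_a;\Pi\mid v,W_{-a}).$$
We bound the $a$-th term with (F1). In the reference process, the bits for index $a$ are fair coins, and its terms $g',g''$ are left out of the sums. This process does not depend on $w_a$.

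Apply the chain rule for divergence. Each replaced bit costs $\ln2$. If $n_{t,a}$ examples of batch $t$ have index $a$, the pair of Gaussian messages is shifted by a vector of norm at most $2n_{t,a}$. This costs at most $4n_{t,a}^2/\sigma^2$. The other bits cost nothing. Hence
$$K\le4kTB\ln2+\frac4{\sigma^2}\sum_{t,a}n_{t,a}^2 .\tag{8}$$
On average over $\Omega$,
$$\mathbb E\sum_an_{t,a}^2=\mathbb E\Big[|\mathcal B_t|+\frac{|\mathcal B_t|(|\mathcal B_t|-1)}{k}\Big]\le b+\frac{b^2}{k}.$$

**Step 3: it therefore reveals little about $v$.** Let $Q_0$ be $\mathcal N(0,I/(2p))$ conditioned on $\mathcal X$. Fix $v$. Since $w_a$ is centered, the divergence of the law of $w_a\pm v$ from $Q_0$ is at most
$$\ln2+p\,\mathbb E\big[\|w_a\pm v\|^2-\|w_a\|^2\big]=\ln2+p\gamma^2.$$
Apply Lemma 2 for each $v$, with $Q_1=Q_2=Q_0^{\otimes k}$. Given $v$, the pair $(U,V)$ is equivalent to $W$. The reference law $Q_\Pi$ does not depend on $v$, so (F1) gives
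$$I(v;\Pi)\le K+2k(\ln2+p\gamma^2).$$
It follows that
$$I(v;\Pi\mid W)\le I(v,W;\Pi)=I(v;\Pi)+K\le2K+2k(\ln2+p\gamma^2).$$
Average over $\Omega$, and use (8) and $10\ln2<7$. With $\Lambda=7TB+2p\gamma^2$,
$$\mathcal I\le k\Lambda+\frac{8J}k+\frac{8Tb}{\sigma^2}.\tag{9}$$

**Step 4: the choice of $k$.** Take $k=\lceil\sqrt{8J/\Lambda}\rceil$. If $8J\ge\Lambda$, the first two terms of (9) sum to at most $3\sqrt{8J\Lambda}$. Otherwise (7) gives $\mathcal I\le J\le\sqrt{J\Lambda}$. In both cases,
$$\mathcal I\le9\sqrt{J\Lambda}+\frac{8Tb}{\sigma^2}\le13\gamma\sqrt p\,n\mu+24\,\frac{Tb\sqrt B}{\sigma}+\frac{8Tb}{\sigma^2}.$$
Substitute $Tb=nE$ and use (6). ∎

### B.2 Proof of Theorem 2

Suppose $\mathbb E\rho\ge1/2$ on all of $\mathcal P_\gamma$. The second claim of Theorem 1 gives $n\ge\sqrt p/(4\mu)$. For a $B$-bit method with $\sigma\ge1$, the first claim gives
$$\frac{\gamma n\mu}{\sqrt p}+\frac{2nE\sqrt B}{p}\ge\frac1{400}.$$
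So $n$ is at least $1/1200$ times the minimum in the definition of $N$. This proves the lower bounds.

The upper bounds follow from Proposition 1, taking the better of (b) and (c) for $n_B$. In (c), either $c\ge B/(2\beta)$, or $c=p$ and $p/(E\sqrt c)\le\sqrt p/\mu$. ∎

## C Proofs for many patches

### C.1 Two lemmas on product sets

In this subsection, $\xi_1,\dots,\xi_m$ are independent, $\xi_j\sim\Gamma(\cdot\mid R_j)$, and $\Gamma(R_j)\ge e^{-\kappa}$ for all $j$. The first lemma compares all patches with one common Gaussian vector. Its bound does not grow with $m$, whereas Bessel's inequality would give order $\sqrt m\,M$.

**Lemma 3 (Alignment).** Let $h_j$ be bounded maps from $R_j$ to a separable Hilbert space $\mathcal H$, with $\mathbb Eh_j(\xi_j)=0$. Suppose $\|\sum_jh_j(a_j)\|\le M$ on $\prod_jR_j$. Then
$$\Big\|\sum_j\mathbb E[h_j(\xi_j)\otimes\xi_j]\Big\|_{\rm HS}\le(1+2\sqrt{\pi\kappa})\,M .$$

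*Proof.* Let $L:\mathbb R^p\to\mathcal H$ have Hilbert–Schmidt norm one. Define $\phi_j(z)=\sup_{a\in R_j}\langle h_j(a),Lz\rangle$. This function is Lipschitz with constant $\ell_j=\sup_a\|L^*h_j(a)\|$. It is nonnegative because $h_j$ is centered.

Thus $\phi_j(z)\ge\langle L^*h_j(a),z\rangle_+$ for every $a$, which gives $\int\phi_j\,d\Gamma\ge\ell_j/\sqrt{2\pi}$. The law of $\xi_j$ has divergence at most $\kappa$ from $\Gamma$. By (F3),
$$\mathbb E\langle h_j(\xi_j),L\xi_j\rangle\le\mathbb E\phi_j(\xi_j)\le\int\phi_j\,d\Gamma+\ell_j\sqrt{2\kappa}\le(1+2\sqrt{\pi\kappa})\int\phi_j\,d\Gamma .$$
The points $a_j$ can be chosen separately, so $\sum_j\phi_j(z)\le M\|Lz\|$. Also $\int\|Lz\|\,d\Gamma\le1$. Sum over $j$ and take the supremum over $L$. ∎

**Lemma 4 (One noisy gradient).** Let $G=\sum_jG_j(\xi_j)$ have norm at most one on $\prod_jR_j$. Let $S=\sum_j\xi_j$, let $\sigma\ge1$, and let $Z$ be an independent standard Gaussian vector. Then
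$$\mathbb E\big\|\mathbb E[S-\mathbb ES\mid G+\sigma Z]\big\|^2\le C(1+\kappa)/\sigma^2 .$$

*Proof.* Put $g_j=(G_j-\mathbb EG_j)/\sigma$ and $g=\sum_jg_j(\xi_j)$. On the product set, $\|g\|\le2/\sigma$ and $\|g_j\|\le d_j/\sigma$, with $\sum_jd_j^2\le4$ as in Lemma 1. Moreover $\mathbb Eg=0$ and $\mathbb E\|g\|^2\le1$.

Let $\mathcal H$ be the $L^2$ space of the law of $Z$. Let $\Psi(a)\in\mathcal H$ be the function $z\mapsto e^{\langle a,z\rangle-\|a\|^2/2}$. We have $\langle\Psi(a),\Psi(a')\rangle=e^{\langle a,a'\rangle}$. Differentiating this identity shows that $D\Psi$ and $D^2\Psi$ are bounded by an absolute constant $C_0$ on the ball $\|a\|\le2$.

Jensen's inequality gives $\mathbb E\Psi(g)(z)\ge e^{-1/2}$ for every $z$. By Bayes' formula, the quantity to be bounded is
$$\int\frac{\|\mathbb E[\Psi(g)(z)(S-\mathbb ES)]\|^2}{\mathbb E\Psi(g)(z)}\,dP_Z(z)\le e^{1/2}\Big\|\sum_j\mathbb E[h_j(\xi_j)\otimes\xi_j]\Big\|^2_{\rm HS},$$
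where $h_j(a)=\mathbb E\Psi(g_{-j}+g_j(a))-\mathbb E\Psi(g)$ and $g_{-j}=g-g_j(\xi_j)$.

Both $g_{-j}$ and $g_{-j}+g_j(a)$ lie in the convex hull of the values of $g$, hence in the ball of radius $2$. Expand both terms of $h_j$ around $g_{-j}$. Since $g_j(\xi_j)$ is centered and independent of $g_{-j}$,
$$\big\|h_j(a)-\mathbb E[D\Psi(g_{-j})]\,g_j(a)\big\|\le C_0d_j^2/\sigma^2 .$$
Replacing $D\Psi(g_{-j})$ by $D\Psi(g)$ costs at most another $C_0d_j^2/\sigma^2$. Therefore, on the product set,
$$\Big\|\sum_jh_j(a_j)\Big\|\le C_0\Big\|\sum_jg_j(a_j)\Big\|+\frac{8C_0}{\sigma^2}\le\frac{10C_0}\sigma .$$
Lemma 3 completes the proof. ∎

### C.2 Proof of Theorem 3

Condition on the seed, batches and labels, and average over them at the end. Let $\Pi_t$ consist of $Y_t$ and the boards $\pi_i$ of the examples $i\in\mathcal B_t$. Let $\Pi=(\Pi_t)_{t\le T}$ have density $q_v$.

Fix $v$. Put $\xi^i_j=y^ix^i_j-v$, a standard Gaussian vector, and $S_i=\sum_j\xi_j^i$. The density $q_v$ is a Gaussian integral of a bounded function of the data. Differentiating under the integral gives $\nabla_v\ln q_v(\Pi)=\mathbb E[\sum_iS_i\mid\Pi]$. We bound $\mathcal F(v)=\mathbb E\|\nabla_v\ln q_v(\Pi)\|^2$.

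**Step 1: one board.** This step is a Gaussian case of the blackboard bound of Barnes et al. (2020). Fix a query and one example, and express the sets $R_j$ in the variables $\xi_j$. Given a partial board, the $\xi_j$ are independent with laws $\Gamma(\cdot\mid R_j)$.

When party $j$ writes a bit, $R_j$ splits in two, and a piece is selected in proportion to its mass. This multiplies $1/\Gamma(R_j)$ by at most $2$ in conditional expectation. Other parties' bits leave $R_j$ unchanged. So if $N_j$ counts the bits written by party $j$, then $2^{-N_j}/\Gamma(R_j)$ is a supermartingale. At the end, $\mathbb E[1/\Gamma(R_j)]\le2^B$. With $\kappa=\max_j\ln(1/\Gamma(R_j))$, Jensen's inequality gives
$$\mathbb E\ln\frac1{\Gamma(R_j)}\le B\ln2,\qquad\mathbb E\kappa\le B\ln2+\ln m .\tag{10}$$

By (F3) for linear functions, $\|\mathbb E[\xi_j\mid\pi]\|^2\le2\ln(1/\Gamma(R_j))$. As the board grows, the conditional means of the $\xi_j$ are martingales starting at zero. Only one of them moves at each bit, so they are orthogonal. Therefore
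$$\mathbb E\big\|\mathbb E[S\mid\pi]\big\|^2\le2mB\ln2 .\tag{11}$$

**Step 2: one batch.** Let $M_t=\sum_{i\in\mathcal B_t}\mathbb E[S_i\mid\Pi_{\le t}]$. The batches are disjoint, so batch $t$ is independent of $\Pi_{<t}$, and it is independent of later steps given $\Pi_{\le t}$. Hence $\nabla_v\ln q_v(\Pi)=\sum_tM_t$ is a sum of martingale differences, and $\mathcal F(v)=\sum_t\mathbb E\|M_t\|^2$.

Condition on $\Pi_{<t}$, which fixes the query. With $A_i=\mathbb E[S_i\mid\pi_i]$,
$$M_t=\sum_{i\in\mathcal B_t}A_i+\sum_{i\in\mathcal B_t}\mathbb E[S_i-A_i\mid\Pi_t].$$
The two sums are orthogonal, since the second has mean zero given the boards. The $A_i$ are independent and centered, so (11) controls the first.

For a term of the second sum, conditioning also on the other examples of the batch can only increase its $L^2$ norm. The term then becomes $\mathbb E[S_i-A_i\mid\pi_i,\ G_t(x^i,y^i)+\sigma Z_t]$. Apply Lemma 4 given $\pi_i$, then (10), and then the triangle inequality in $L^2$. This gives
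$$\mathbb E\|M_t\|^2\le2|\mathcal B_t|\,mB\ln2+C|\mathcal B_t|^2\,\frac{B+\ln m}{\sigma^2}.$$
The batch sizes sum to at most $n$, and $\sum_t\mathbb E|\mathcal B_t|^2/\sigma^2\le2n^2\mu^2$. So, on average over the batches,
$$\mathcal F(v)\le C\big(nmB+n^2\mu^2(B+\ln m)\big).\tag{12}$$

**Step 3: accuracy.** Let $v=2u/\sqrt m$ with $u$ uniform on the sphere. As in Aras et al. (2019), apply the log-Sobolev inequality (F4) to $u\mapsto q_v(\pi)$ and integrate over $\pi$. For each $\pi$, this function is either positive or identically zero. We obtain
$$I(u;\Pi)\le\frac4{mp}\,\mathbb E\mathcal F(v).\tag{13}$$

For a classifier $h$ with values $\pm1$, put $\bar h(v)=\mathbb Eh(v+\xi_1,\dots,v+\xi_m)$ with independent standard Gaussian $\xi_j$. Then $\|\nabla\bar h\|=\|\mathbb E[h\sum_j\xi_j]\|\le\sqrt m$. The accuracy of $h$ is $\frac12+\frac14(\bar h(v)-\bar h(-v))$. The second term is odd and 1-Lipschitz in $u$. Combining (5), (12) and (13) bounds the expected accuracy on average over $v$, and hence for some $v$. ∎

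## D Proofs of the upper bounds

### D.1 Proof of Proposition 1

Let $u=v/\gamma$. It suffices to find $\hat u$ with $\mathbb E\|\hat u-u\|^2\le1/4$. Then $\theta=\operatorname{clip}_1(\hat u)$ gives a 1-Lipschitz $f_\theta$, and
$$\mathbb E\rho(f_\theta)=\mathbb E\langle\theta,u\rangle\ge1-\mathbb E\|\hat u-u\|\ge1/2.$$
In (a) and (b), we start from $\theta=0$ and use $\sigma=1/\mu$. The negative gradient of the KR loss is $y(x_2-x_1)/\sqrt2$.

**(a)** Clip at $\sqrt2\gamma$. The normalized query equals $u$ on every example. So $\hat u=Y_1/n$ has mean squared error $p/(n\mu)^2$.

**(b)** Inputs have norm at most $2\sqrt2$, which is also the a priori gradient bound. The normalized query is $y(x_2-x_1)/4$, which equals $\gamma u/2$ on every example. So $\hat u=2Y_1/(\gamma n)$ has mean squared error $4p/(\gamma n\mu)^2$.

**(c)** Let $T=\lceil p/c\rceil\le2p/c$, $\sigma=1$ and $r=4\sqrt{c/p}$. Use Poisson batches with $b=\lceil64\sqrt c\rceil$. Then $Tb\le130p/\sqrt c$ and $b\sqrt T\le92\sqrt p$. So $b\le n$, and the limits on epochs and budget hold.

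Split a Haar orthogonal matrix into blocks $O_t$ of $c_t\le c$ rows. At step $t$, party 1 writes a rounding $z$ of $O_tx_1$, with error at most $\gamma/(8\sqrt p)$ per coordinate. The coordinates lie in $[-2,2]$, so this takes at most $c\beta\le B$ bits. Party 2 computes
$$G_t=\frac yr\operatorname{clip}_r\Big(\frac{O_tx_2-z}{2\gamma}\Big).$$
Both requirements hold. On example $i$ we have $rG_t=\operatorname{clip}_r(O_tu)+e_{t,i}$, with $\|e_{t,i}\|^2\le c_t/(256p)$.

Set $\hat u=\sum_tO_t^\top rY_t/b$. Then $O_t(\hat u-u)$ equals
$$\big[\operatorname{clip}_r(O_tu)-O_tu\big]+\Big(\frac{|\mathcal B_t|}b-1\Big)\operatorname{clip}_r(O_tu)+\frac1b\sum_{i\in\mathcal B_t}e_{t,i}+\frac rbZ_t .$$
For the first term, use $(s-r)_+\le s^2/(4r)$ and
$$\mathbb E\|O_tu\|^4=\frac{c_t(c_t+2)}{p(p+2)}\le\frac{3cc_t}{p^2}.$$
Summed over $t$, the mean squares of the four terms are at most $3/256$, $1/64$, $2/256$ and $1/256$. Each contributes at most $1/8$ to the root mean squared error, which is therefore at most $1/2$. ∎

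### D.2 Proof of Proposition 2

Let $r=3\sqrt p$, $\sigma=1/\mu$ and $u=v/\|v\|$. For $\|a\|\le2$ and $\xi\sim\Gamma$, we have $\mathbb E\|a+\xi\|\le\sqrt{p+4}\le r-3$. Gaussian concentration gives $\mathbb P(\|a+\xi\|>r)\le e^{-9/2}<1/50$.

The map $z\mapsto z-\operatorname{clip}_r(z)$ is odd, 1-Lipschitz and zero on the ball. Integrating its expected derivative along the segment from $0$ to $a$ gives
$$\|\mathbb E\operatorname{clip}_r(a+\xi)-a\|\le\|a\|/50.$$
Since $\operatorname{clip}_r$ is 1-Lipschitz, the total variance of $\operatorname{clip}_r(a+\xi)$ is at most $p$.

**With clipping.** Use the model $\langle\theta,\sum_jx_j\rangle/\sqrt m$ and the KR loss. The negative gradient has law $\mathcal N(2u,I)$. Clip it at $r$ and set $\hat u=rY_1/(2n)$. Then
$$\mathbb E\|\hat u-u\|^2\le\frac1{2500}+\frac p{4n}+\frac{9p^2}{4n^2\mu^2}.$$

**Without communication.** Use $G=y\sum_j\operatorname{clip}_r(x_j)/(mr)$ and $\hat u=r\sqrt m\,Y_1/(2n)$. The same bound holds with its last term multiplied by $m$.

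At the stated sample sizes, both errors are at most $1/80$. By Markov's inequality, $\|\hat u-u\|\le1/2$ with probability at least $0.95$. On that event, the angle between $\hat u$ and $u$ is at most $30^\circ$, so the sign of $\langle\hat u,\sum_jx_j\rangle$ has accuracy at least $\Phi(\sqrt3)>0.95$. The expected accuracy therefore exceeds $0.95^2>0.9$. ∎
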